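\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{Jacobian-Penalized LAD Estimation in Partial Linear Models with ReLU Networks:
Limit Cycles and Lower Bounds for the Proximal Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the proximal stochastic subgradient method for Least Absolute Deviation (LAD)
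regression in a partial linear model, with a sparse ReLU network and a bounded Jacobian
penalty of weight $\lambda_N$. For Lipschitz definable penalties, the objective values of
this method converge and its cluster points are stationary. We show that both conclusions
fail for the Jacobian penalty. The data are i.i.d.\ from a fixed model with a smooth
regression function, and the failure occurs with probability tending to one whenever
$N^{-1/2}\ll\lambda_N\ll1$. First, three hidden units suffice for a limit cycle that attracts
a fixed open set of initial points. Second, with seventeen units the objective can oscillate
forever by an amount that does not tend to zero, although the penalty tends to zero uniformly.
Third, the cluster set of the linear coefficient can approximate the product of a circle with
any continuum. Finally, for $m$ units and a population risk of class $C^r$, we construct
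oscillations of order $\lambda_N^{1-(m-5)/r}$ and, for $r>m$, prove an upper bound of order
$\lambda_N^{1-(m-1)/(r-1)}$. This determines, up to an additive constant, the smoothness that
an approximate convergence theorem requires.
\end{abstract}

\section{Introduction}

The Partial Linear Model (PLM) of Engle \textit{et al.} (1986) \cite{engle} combines an
interpretable linear effect with a nonparametric adjustment:
\begin{equation}\label{plm}
Y=\beta_0^\top X+g_0(Z)+\varepsilon .
\end{equation}
Zhong and Wang (2024) \cite{zw} fit it by quantile regression, representing $g_0$ by the sparse
ReLU networks of Schmidt-Hieber (2020) \cite{sh}. Feng \textit{et al.} (2025) \cite{fllz} add a
bounded penalty, which may be nonconvex and nonsmooth. Given i.i.d.\ observations
$U_i=(X_i,Y_i,Z_i)$, they minimize
\begin{equation}\label{obj}
\cH(\beta,\bW)=\underbrace{\frac1N\sum_{i=1}^N|Y_i-\beta^\top X_i-g(\bW;Z_i)|}_{L_N(\beta,\bW)}
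+\lambda\,\mathcal J_{N,M}(\bW),\qquad\lambda=\lambda_N,
\end{equation}
under box and sparsity constraints. Their example of a penalty is the truncated Jacobian norm,
computed by backpropagation. Averaged over the sample, as is customary, it reads
\begin{equation}\label{jac}
\mathcal J_{N,M}(\bW)=\frac1N\sum_{i=1}^N|\partial_zg(\bW;Z_i)|\wedge M .
\end{equation}
Theorem 6 of \cite{fllz} states that, along the proximal stochastic subgradient method, the values
of $\cH$ converge and all cluster points are stationary. Its proof rests on Davis \textit{et al.}
(2020) \cite{ddkl}, who assume a locally Lipschitz objective, whereas \eqref{jac} jumps whenever a
kink of the network crosses a data point. Each jump is of order $\lambda/N$ and the whole penalty is
at most $\lambda M$. One might therefore expect the theorem to extend to \eqref{jac}, at least up
to an error that vanishes with $\lambda$. We show that it does not.

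Penalties on input derivatives go back to the double backpropagation of Drucker and Le Cun (1992)
\cite{dl}; see also Hoffman \textit{et al.} (2019) \cite{hry}. Etmann (2019) \cite{etmann} describes
their discontinuities for ReLU networks and argues that averaging over a batch alleviates them. It is
known that differentiating a discontinuous integrand omits a boundary term; see Lee \textit{et al.}
(2018) \cite{lyy}, and Rowan (2025) \cite{rowan} for ReLU networks. These works do not determine the
long-run behavior of the iterates.

For locally Lipschitz definable objectives, Bolte and Pauwels (2021) \cite{bp} extend \cite{ddkl}
to backpropagation. Kong (2026) \cite{kong} shows that the iterates need not converge in that
setting, although their cluster points are critical and share one objective value. Without
definability, Daniilidis and Drusvyatskiy (2020) \cite{dd} and R\'ios-Zertuche (2022) \cite{rz}
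construct Lipschitz functions with noncritical cluster points. One example in \cite{rz} has
nonconvergent values and is modeled on the function of Whitney (1935) \cite{whitney}; see also
Hurley (1995) \cite{hurley} on chain recurrence in gradient flows. In the positive direction,
Tadi\'c and Doucet (2017) \cite{td} show that a gradient bias $\eta$ makes a $C^r$ objective on
$\R^n$, $r>n$, oscillate by $O(\eta^{(r-n)/(r-1)})$. Bolte \textit{et al.} (2024) \cite{blmp}
bound the effect of a bias on a fixed semialgebraic objective.

Two questions are left open by this literature.
\begin{itemize}
\item The counterexamples choose the objective freely. In \eqref{obj} only the distribution of the
data can be chosen, and every empirical objective is semialgebraic. Can the method fail at all?
\item The bounds for biased methods need either high smoothness or a fixed objective. Do the usual
statistical assumptions make the oscillation of $\cH$ vanish as $N\to\infty$ and $\lambda_N\to0$?
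\end{itemize}
We answer both with a scalar $Z$ and one hidden layer of $m$ units. Each model below is independent
of $N$ and $\lambda_N$ and satisfies the distributional assumptions of \cite{fllz}. Take any
$\lambda_N\to0$ with $\sqrt N\lambda_N\to\infty$, any batch size, and for instance the steps
$\alpha_k=1/(N+k)$. The following hold with probability tending to one.
\begin{itemize}
\item For $m\ge3$ and a fixed open set of initial points, $\beta_k$ travels forever around a fixed
closed curve. The objective does not converge, and some cluster points are not stationary
(Theorem \ref{thm:cycle}).
\item For $m\ge17$ and a ball of initial points of radius $\lambda_N$,
\[
\limsup_{k}\cH(\beta_k,\bW_k)-\liminf_{k}\cH(\beta_k,\bW_k)\ge c,
\]
where $c>0$ depends on neither $N$ nor $\lambda_N$. The same holds for the population LAD risk.
A variant of the construction prescribes the shape of the cluster set (Theorem \ref{thm:main}).
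\item If the population risk is of class $C^r$, with $m\ge6$, $r\ge m-5$ and $r>m/2+3$, the
oscillation can be as large as $c\lambda_N^{1-(m-5)/r}$. For $r>m$ it is at most
$C\lambda_N^{1-(m-1)/(r-1)}$ under conditions that our examples satisfy (Theorem \ref{thm:upper}).
\end{itemize}
The omitted boundary term makes the mean penalty force a contact form, so there is a loop along
which it always pushes forward. We choose the data so that the LAD risk is flat on this loop. We
then use the rotation to carry the other coordinates up and down the critical arc of Whitney's
function.

\section{Preliminaries}

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $B^n_\rho$ for the closed ball of radius
$\rho$ about $0\in\R^n$, $\T=\R/\mathbb Z$, and $d_H$ for the Hausdorff distance. The set of
subsequential limits of $(x_k)$ is $\mathbf{Cluster}(x_k)$, and
$\osc x_k=\limsup x_k-\liminf x_k$. In every dimension, $\chi$ is a fixed smooth function that equals
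one on $B_1$ and vanishes outside $B_2$. The law of $U$ is $P$, the empirical measure is $\mathbb P_N$,
and $L=\E L_N$ is the population risk. Vector fields and $1$-forms on the parameter space are
identified through the Euclidean metric. The cap $M>0$ is fixed and $0<\lambda\le1$. Positive constants
$c,C$ may change from line to line and never depend on $N$, $\lambda$ or the step sizes.

\begin{fact}[Darboux, Theorem 2.5.1 of \cite{geiges}]\label{darboux}
Let $\varpi$ be a smooth $1$-form near $0\in\R^3$ with $\varpi\wedge d\varpi\ne0$. Then
$\varpi=dx_3+x_1dx_2-x_2dx_1$ in suitable smooth coordinates centered at $0$.
\end{fact}
The usual normal form $dz+x\,dy$ becomes this one on setting $(x_1,x_2,x_3)=(x/2,y,z+xy/2)$.

\begin{fact}[Whitney \cite{whitney}]\label{whit}
For $n\ge2$ there are a compact arc $K\subset\R^n$ and $f\in C^{n-1}(\R^n)$ such that all derivatives of
$f$ of orders $1,\dots,n-1$ vanish on $K$, but $f$ is not constant on $K$.
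\end{fact}

\begin{fact}[Yomdin \cite{yomdin}]\label{yom}
Let $F$ be a real $C^r$ function on a closed ball of $\R^m$, $r\ge2$. For $0<\eta\le1$, the set
$F(\{|\nabla F|\le\eta\})$ is covered by $C\eta^{-m/(r-1)}$ intervals of length $\eta^{r/(r-1)}$, where
$C$ does not depend on $\eta$.
\end{fact}

\textbf{The network and the algorithm.} Let $\beta\in\R^m$, $\theta=(\beta,\bW)$ and
\[
g(\bW;z)=a_0+\sum_{i=1}^ma_i(w_iz+b_i)_+,\qquad
\partial_zg(\bW;z)=\sum_{i=1}^ma_iw_i\mathbf 1\{w_iz+b_i>0\}.
\]
The feasible set is that of \cite[Section 4.2]{fllz} with sparsity level $3m$:
\[
\cX=[-1,1]^m\times\{\bW:\|\bW\|_\infty\le1,\ \|\bW\|_0\le3m\}.
\]
Write $\cH=\mathbb P_N\ell$ with
$\ell(\theta;U)=|Y-\beta^\top X-g(\bW;Z)|+\lambda(|\partial_zg(\bW;Z)|\wedge M)$. Let $\zeta(\theta;U)$ be
the backpropagation gradient of $\ell$. It is computed with all indicators, signs and the branch of the
minimum frozen, ties being resolved by a fixed convention. The algorithm is
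\begin{equation}\label{alg}
\theta_{k+1}\in\mathbf{Proj}_{\cX}(\theta_k-\alpha_k\zeta_k),\qquad
\alpha_k\ge0,\quad\sum_k\alpha_k=\infty,\quad A:=\sum_k\alpha_k^2<\infty .
\end{equation}
Here $\zeta_k$ is the average of $\zeta(\theta_k;U_i)$ over a fresh uniformly random batch, which may be
the full sample. Its mean given the data and the past is $F_N(\theta_k)$, where $F_N=\mathbb P_N\zeta$.

Let $\cX^\circ$ be the relatively open subset of $\cX$ on which $a_0=0$, the other $3m$ weights have
modulus in $(0,1)$, and $\|\beta\|_\infty<1$. If $\theta_k$ lies in a compact subset of $\cX^\circ$ and
$\alpha_k$ is small, the projection only resets $a_0$ to zero. We then drop that coordinate and regard
$\cX^\circ$ as an open subset of $\R^{4m}$, on which $\theta_{k+1}=\theta_k-\alpha_k\zeta_k$ and
$|\zeta_k|\le C$.

\begin{definition}[Stationarity, as in \cite{fllz}]
A point $\theta$ is stationary if $0\in\partial^C\cH(\theta)+N_{\cX}(\theta)$, where
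$\partial^C\cH=\overline{\mathbf{conv}}(\partial\cH+\partial^\infty\cH)$ is formed from the limiting and
singular subdifferentials and $N_\cX$ is the normal cone.
\end{definition}

Let $\partial_\beta L_N$ be the convex subdifferential in $\beta$. Every stationary $\theta\in\cX^\circ$
satisfies
\begin{equation}\label{stat}
0\in\partial_\beta L_N(\theta).
\end{equation}
Indeed, the penalty does not involve $\beta$, so the $\beta$-component of a regular subgradient of $\cH$
lies in $\partial_\beta L_N$. This set-valued map is bounded, has convex values and has a closed graph.
Hence singular subgradients have zero $\beta$-component, and the inclusion passes to $\partial^C\cH$.
Normals to $\cX$ at $\theta$ also have zero $\beta$-component.

\section{Statistical Perspective}

We call a model \eqref{plm} \emph{admissible} if it satisfies the following assumption.

\begin{assumption}
The covariate $Z$ is uniform on $[0,1]$, $X\in[-1,1]^m$, and $\E\operatorname{Cov}(X|Z)$ is positive
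definite. Moreover $\beta_0=0$, $g_0\in C^\infty[0,1]$ and $\|g_0\|_\infty<1$. The conditional densities of
$\varepsilon$ given $(X,Z)$ have median zero, are supported in $[-3,3]$, are uniformly bounded in
$C^1(\R)$, and are uniformly bounded away from zero on $[-1,1]$.
\end{assumption}

This implies conditions (A1)--(A3) and (A5)--(A7) of \cite{fllz}, with H\"older smoothness of any
order and with $[-1,1]^m\times[0,1]$ as the compact covariate set. The other two conditions there
concern the network size and the penalty.

\begin{lemma}\label{lem:sample}
For compact $\Theta\subset\cX^\circ$, let
\[
\eta_N=\sup_{\theta,\theta'\in\Theta,\ \lambda\le1}
\Big\{|(\mathbb P_N-P)\zeta(\theta;\cdot)|+|(\mathbb P_N-P)[\ell(\theta;\cdot)-\ell(\theta';\cdot)]|\Big\}.
\]
Uniformly over admissible models, $\eta_N\le C$, $\E\eta_N^2\le C/N$, and
$|P\zeta-\nabla L|\le C\lambda$ on $\Theta$.
\end{lemma}
\begin{proof}
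The functions in the supremum are uniformly bounded and jointly semialgebraic in the parameters and
the observation. They therefore form VC-subgraph classes \cite{gj}, and Theorems 2.6.7 and 2.14.1 of
\cite{vw} give the moment bound. For fixed $\theta$, almost surely $Z$ is not a kink and the residual is
nonzero. Since the absolute residual is Lipschitz in $\theta$, dominated convergence shows that the loss
part of $\zeta$ has mean $\nabla L$. The penalty part is $O(\lambda)$.
\end{proof}

We next show that linear LAD risks include all small perturbations of a positive definite quadratic.
The proof adapts the Fourier representation of Barron \cite{barron} and Breiman \cite{breiman}. For
$R(\beta)=\int e^{\mathrm i\xi^\top\beta}\widehat R(\xi)\,d\xi$, put
$\|R\|_*=\int|\xi|^2|\widehat R(\xi)|\,d\xi$. From now on $r>m/2+3$ is an integer. By the
Cauchy--Schwarz inequality and Plancherel's identity, functions supported in a fixed ball satisfy
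\begin{equation}\label{fourier}
\int(1+|\xi|)^3|\widehat R(\xi)|\,d\xi\le C\|R\|_{C^r}.
\end{equation}

\begin{lemma}\label{lem:lad}
Let $S$ be positive definite with $\tr S\le1/2$. Let $R\in C^r_c(\R^m)$ satisfy $R(0)=0$, $\nabla R(0)=0$
and $\|R\|_*<\sigma_{\min}(S)/2$. There is a pair $(X,\varepsilon)$ with $|X|\le1$,
$\operatorname{Cov}X=2S$ and conditional densities as in Assumption 1, such that
\[
\Lambda(\beta):=\E|\varepsilon-\beta^\top X|-\E|\varepsilon|=\tfrac12\beta^\top S\beta+R(\beta)
\qquad\text{for }|\beta|\le1 .
\]
\end{lemma}
\begin{proof}
Write $R(\beta)=\int|\widehat R(\xi)|\cos(\xi^\top\beta+\vartheta_\xi)\,d\xi$. By \eqref{fourier}, we can
choose $s>0$ so that the measure $\pi(d\xi)=4|\xi|^2(1+s|\xi|)|\widehat R(\xi)|\,d\xi$ has mass
$\pi_0<2\sigma_{\min}(S)\le1$. The matrix $S'=S-\frac12\int\xi\xi^\top|\xi|^{-2}\pi(d\xi)$ is then positive
definite, with $\tr S'\le(1-\pi_0)/2$.

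With probability $\pi_0$, draw $\xi$ from $\pi/\pi_0$, set $X=\xi/|\xi|$, and give $\varepsilon$ the density
\[
f(x)=\frac14-\frac{\cos(|\xi|x+\vartheta_\xi)}{8(1+s|\xi|)}\qquad\text{on }[-1,1].
\]
Otherwise take $f=1/4$ on $[-1,1]$, and draw $X$ from a symmetric law on $B^m_1$ with second moment
$2S'/(1-\pi_0)$. Such a law exists because this matrix has trace at most one.

In both cases $1/8\le f\le3/8$ and $|f'|\le1/(8s)$. Extend $f$ by the same formula times a fixed cutoff
supported in $[-4/3,4/3]$. Then add multiples of fixed smooth bumps on $\pm[2,3]$ until each half-line has
mass $1/2$. The conditional densities given $X$ are mixtures of these densities, so they have the required
properties. The law of $X$ is symmetric and $\E XX^\top=2S$. For $|\beta|\le1$,
\[
\nabla^2\Lambda(\beta)=2\E[f(\beta^\top X)XX^\top]
=S-\int\xi\xi^\top|\widehat R(\xi)|\cos(\xi^\top\beta+\vartheta_\xi)\,d\xi=S+\nabla^2R(\beta).
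\]
Since $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$, the claim follows.
\end{proof}

The following theorem provides a region of the parameter space where the penalty always pushes in one
angular direction and where the population risk can be designed freely.

\begin{theorem}\label{thm:real}
Let $m\ge3$. There are $\rho,c_0>0$, a compact set $\Theta\subset\cX^\circ$, a smooth diffeomorphism
\[
(t,v,h,\kappa):\Theta\to\T\times B_\rho^{m-1}\times B_\rho^{2m}\times B_\rho^m
\]
and a smooth positive definite matrix function $D(t,v,h)$ with the following properties.
\begin{enumerate}[(i)]
\item $\beta=\iota(t,v)$ for a smooth embedding $\iota$. Moreover $\kappa_i=a_i^2-w_i^2-b_i^2$ and
$\langle\nabla\kappa_i,\zeta\rangle=0$.
\item There are a smooth function $J$ and a smooth $1$-form $\omega$ in the variables $(t,v,h)$ such that
$P\ell=L+\lambda J$ and $P\zeta=\nabla L+\lambda\omega$ on $\Theta$ for every admissible model. The function
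$J(t,0,0)$ is not constant, and $\omega(\partial_t)\le-c_0$ on $\Theta$.
\item Let $\cU_0$ be any $C^r$ function supported in the interior of $\T\times B^{m-1}_\rho$, and let
$\cU=\epsilon_0\,\cU_0$ with $\epsilon_0>0$ small enough. Then some admissible model satisfies
\begin{equation}\label{risk}
L=\mathrm{const}+\cU(t,v)+h^\top D(t,v,h)\,h\qquad\text{near }\Theta,
\end{equation}
and the Hessian of $L$ in $(\beta,a_1,\dots,a_m)$ is positive definite on $\Theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: slopes and knots.} For $a_i,w_i>0$, put $p_i=a_iw_i$, $q_i=-b_i/w_i$ and $u=(p,q)$. The network
is then $g_u(z)=\sum_ip_i(z-q_i)_+$. As $\kappa_i=p_i^2/w_i^2-w_i^2(1+q_i^2)$ has negative derivative in $w_i$,
the pair $(u,\kappa)$ is a coordinate system for the weights. We work near $\beta=0$, $\kappa=0$ and $u=u^0$,
where
\[
p_i^0=\bar p:=\frac{M\wedge1}{4m},\qquad q_i^0=\frac12+\frac{i}{2(m+1)} .
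\]
This point lies in $\cX^\circ$, and the cap $M$ is inactive near it. The vector $\zeta$ is a linear
combination of the gradients of the $\beta_j,p_j,q_j$. All of these are orthogonal to $\nabla\kappa_i$, whose
nonzero block is $2(a_i,-w_i,-b_i)$. This is the balancedness law of \cite{dhl}. The penalty of one
observation is $\sum_ip_i\mathbf 1\{Z>q_i\}$, so the two identities in (ii) hold with
\begin{equation}\label{omega}
J=\sum_i(1-q_i)p_i,\qquad\omega=\sum_i(1-q_i)\,dp_i=dJ+\sum_ip_i\,dq_i .
\end{equation}

\emph{Step 2: the model on $\{Z>1/2\}$.} Let $\phi(z)=\nabla_ug_u(z)|_{u=u^0}$. Its components $(z-q_i^0)_+$ and
$-\bar p\,\mathbf 1\{z>q_i^0\}$ are linearly independent, so $G=\int_0^1\phi\phi^\top$ is positive definite.
Define a linear map $T:\R^m\to\R^{2m}$ by $T\beta=(\beta_2e_1+\beta_3e_3,\ \beta)$. For small $\epsilon>0$, let
$I_\epsilon=\bigcup_i[q_i^0-\epsilon^2,q_i^0+\epsilon^2]$, and on $\{Z>1/2\}$ set
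\[
X=X(Z):=-T^\top\phi(Z)\,\mathbf 1\{Z\notin I_\epsilon\}\in[-1,1]^m .
\]
Choose $g_0\in C^\infty$ so that $\Delta=g_0-g_{u^0}$ is supported in $I_\epsilon$, satisfies
$\Delta(q_i^0)=\epsilon/\bar p$, and is orthogonal to the affine functions on each of
$[q_i^0-\epsilon^2,q_i^0]$ and $[q_i^0,q_i^0+\epsilon^2]$. To obtain it, round off each kink and add rescaled
smooth bumps to meet these five independent linear conditions. This gives $\|\Delta\|_\infty=O(\epsilon)$.
Put
\[
Q(\beta,u)=\int_{1/2}^1\big(\beta^\top X(z)+g_u(z)-g_0(z)\big)^2dz .
\]
This function is smooth near $(0,u^0)$, because $\int g_u^2$ is a polynomial in $u$ and $\beta^\top X-g_0$ is
smooth near the knots.

The function $x\mapsto\int\Delta(z)(z-x)_+dz$ vanishes at $q_i^0$ together with its derivative, and its second
derivative there is $\epsilon/\bar p$. Also $\int\Delta X=0$. Hence, for $\dot u=(\dot p,\dot q)$,
\begin{equation}\label{hess}
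Q(\beta,u^0+\dot u)=Q(0,u^0)+\int_{1/2}^1(\beta^\top X+\dot u^\top\phi)^2-\epsilon|\dot q|^2
+o(|\beta|^2+|\dot u|^2).
\end{equation}
Let $\Pi$ be the projection onto the $q$-coordinates. For small $\epsilon$, the $u$-block $G-\epsilon\Pi$ of
this quadratic form is positive definite. The implicit function theorem gives a smooth local minimizer
$u^*(\beta)$ of $Q(\beta,\cdot)$ with $u^*(0)=u^0$ and
\begin{equation}\label{du}
(u^*)'(0)=(G-\epsilon\Pi)^{-1}\Big(G-\int_{I_\epsilon}\phi\phi^\top\Big)T\longrightarrow T
\qquad\text{as }\epsilon\to0 .
\end{equation}
The profile $Q^*(\beta)=Q(\beta,u^*(\beta))$ has zero gradient at $0$. At $\dot u=T\beta$, the quadratic form in
\eqref{hess} is at most $(C\epsilon^2-\epsilon)|\beta|^2$. Thus $\nabla^2Q^*(0)$ is negative definite for small
$\epsilon$.

\emph{Step 3: the contact condition.} The pullback of $\omega$ under $\beta\mapsto u^0+T\beta$ is
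\[
\varpi_0=(1-q_1^0-\beta_1)\,d\beta_2+(1-q_3^0-\beta_3)\,d\beta_3,
\]
and $\varpi_0\wedge d\varpi_0=-(1-q_3^0)\,d\beta_1\wedge d\beta_2\wedge d\beta_3\ne0$ at the origin. Moreover
$dJ(Te_1)=-\bar p\neq0$ at $u^0$. Let $\varpi$ be the pullback of $\omega$ under $u^*$, restricted to the span
of $e_1,e_2,e_3$. The values of $\varpi\wedge d\varpi$ and $\partial_{\beta_1}(J\circ u^*)$ at $0$ depend only
on $(u^*)'(0)$. By \eqref{du}, both are nonzero for small $\epsilon$. We fix such an $\epsilon$.

\emph{Step 4: the coordinates.} Choose $\tau\in(0,1/4]$ so that $S=-2\tau\nabla^2Q^*(0)$ has trace at most
$1/2$. The smooth function $R_0=-2\tau(Q^*-Q^*(0))-\frac12\beta^\top S\beta$ is $O(|\beta|^3)$. Scaling and
\eqref{fourier} give
\[
\|R_0\,\chi(\cdot/\rho_0)\|_*=\rho_0^{-2}\|R_0(\rho_0\,\cdot)\,\chi\|_*=O(\rho_0).
\]
Fix a small $\rho_0$ for which this is below $\sigma_{\min}(S)/4$.

In the coordinates of Fact \ref{darboux}, $\varpi$ is negative on the tangent vector of the clockwise circle
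$\{x_3=0,\ x_1^2+x_2^2=\text{const}\}$. This gives an embedded loop in $\{0<|\beta|<\rho_0\}$ along which
$\varpi<0$. That inequality survives $C^1$-small perturbations, so we may also arrange that $J\circ u^*$ is
not constant on the loop. A loop in $\R^m$ has trivial normal bundle. Let $\iota(t,v)$ parametrize a tubular
neighborhood inside $\{0<|\beta|<\rho_0\}$, with the loop at $v=0$, and put $h=u-u^*(\beta)$. For small $\rho$,
these coordinates define $\Theta$, and (i) and (ii) follow by continuity. By Taylor's formula,
$\tau(Q-Q^*)=h^\top Dh$ with $D$ smooth and positive definite.

\emph{Step 5: the errors.} On $\{Z>1/2\}$, give $\varepsilon$ a smooth symmetric density on $[-3,3]$ that
equals $\tau$ on $[-1,1]$. Then $\E|\varepsilon-x|=\E|\varepsilon|+\tau x^2$ for $|x|\le1$. On $\{Z\le1/2\}$,
where $g_u=g_0=0$, draw $(X,\varepsilon)$ independently of $Z$ from Lemma \ref{lem:lad}, with
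\[
R=R_0\,\chi(\cdot/\rho_0)+2\,\cU\circ\iota^{-1}.
\]
The second term is extended by zero, and the lemma applies when $\epsilon_0$ is small. The resulting model is
admissible, and near $\Theta$,
\[
L=\mathrm{const}+\tfrac12\Lambda+\tau Q=\mathrm{const}+\cU+\tau(Q-Q^*).
\]
Finally, $\nabla^2\Lambda=S+\nabla^2R$ is positive definite, and $Q$ is a convex quadratic in $(\beta,p)$ with
positive definite $p$-block. This proves the last assertion.
\end{proof}

\section{Optimization Perspective}

We repeatedly use the following expansion. Let $\Phi$ have bounded first and second derivatives on a region
of $\cX^\circ$. Up to any stopping time before which the steps stay in this region,
\begin{equation}\label{taylor}
\begin{aligned}
\Phi(\theta_{k+1})-\Phi(\theta_k)&=-\alpha_k\langle\nabla\Phi,F_N\rangle(\theta_k)+\epsilon_k^\Phi,\\
\epsilon_k^\Phi&=-\alpha_k\langle\nabla\Phi(\theta_k),\zeta_k-F_N(\theta_k)\rangle+O(\alpha_k^2).
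\end{aligned}
\end{equation}
The first terms of the $\epsilon^\Phi_k$ are martingale differences with total variance at most
$CA\sup|\nabla\Phi|^2$. In particular, the stopped series $\sum_k\epsilon_k^\Phi$ converges almost surely.

\subsection{Limit Cycles}

The next lemma shows that the iterates follow any sufficiently gentle valley of $\cU$ forever. The valley
may wind around $\T$ many times before it closes.

\begin{lemma}\label{lem:valley}
For every $C_*\ge1$ there are $c,C>0$ with the following property. Consider an admissible model
satisfying \eqref{risk}, a smooth curve $\gamma:\R\to B^{m-1}_{\rho/2}$ of integer period, and numbers
$0<\mu\le1$, $0<\delta\le c$, $0<\lambda\le c\mu\delta$. Suppose that, for some $C^2$ function $R$,
\begin{equation}\label{valley}
\cU(t,v)=\mu|v-\gamma(t)|^2+R(v),\qquad|\nabla R(v)|\le C_*\lambda,\qquad
|\gamma'(t)|+|\gamma''(t)|\le C_*\delta
\end{equation}
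whenever $t\in\R$ and $|v-\gamma(t)|\le\delta$. Let $\theta_0$ lie within $c\sqrt\mu\,\delta$ of the point with
coordinates $(0,\gamma(0),0,0)$. With probability at least $1-C/(N\lambda^2)-CA/(\mu\delta^2)$, we have
$\eta_N\le\lambda$, the iterates stay in $\Theta$, and their $t$-coordinates have real lifts $t_k$ such that
\begin{enumerate}[(i)]
\item $\limsup_k\big(\mu|v_k-\gamma(t_k)|^2+|h_k|^2\big)\le C\lambda^2/\mu$;
\item $t_k\to\infty$ and $t_{k+1}-t_k\to0$;
\item some cluster point $\theta^*$ has $\dist(0,\partial_\beta L_N(\theta^*))\ge c\lambda$ and so is not
stationary.
\end{enumerate}
\end{lemma}
\begin{proof}
We condition on data with $\eta_N\le c_1\lambda$, where $c_1\le1$ is fixed below. By Lemma \ref{lem:sample},
this excludes probability at most $C/(N\lambda^2)$.

Put $\nu=(v-\gamma(t),h)$. On the covering space of $\Theta$, we use $(t,\nu,\kappa)$ as coordinates for the tube
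$\{t\in\R,\ |\nu|\le\delta,\ |\kappa|\le\rho\}$. The change of coordinates and its local inverses have uniformly
bounded first and second derivatives. Below, $\nabla$ is the gradient in $\theta$, and partial derivatives
refer to the new coordinates.

\emph{Step 1: confinement.} Let $V=\mu|v-\gamma(t)|^2+h^\top Dh$. For small $\delta$,
\[
c\mu|\nu|^2\le V\le C|\nu|^2,\qquad\langle\nu,\partial_\nu V\rangle=2V+O(\delta|h|^2)\ge V .
\]
Hence $|\nabla V|\ge c\sqrt{\mu V}$, and direct differentiation gives $|\nabla V|\le C\sqrt V$. Since
$|F_N-\nabla V|\le C\lambda$, there is $C_1$ such that
\begin{equation}\label{drift}
\langle\nabla V,F_N\rangle\ge\tfrac12|\nabla V|^2\ge c\mu V\qquad\text{whenever }V\ge C_1\lambda^2/\mu .
\end{equation}
Let $V_*$ be a constant multiple of $\mu\delta^2$, small enough that $V\le V_*$ forces $|\nu|\le\delta/2$ in the
tube. The hypotheses give $V(\theta_0)\le V_*/4$ and $C_1\lambda^2/\mu\le V_*/4$. We may assume that $A/V_*$ is
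below a small constant, since otherwise the probability bound is void.

Let $\sigma$ be the first $k$ with $V(\theta_k)>V_*$. By Theorem \ref{thm:real}(i), the quadratic map $\kappa$
changes by $O(\alpha_k^2)$ at step $k$, so $|\kappa(\theta_k)|\le\rho/2$ for $k\le\sigma$. Every step has length
at most $C\sqrt A$. Therefore all steps with $k<\sigma$ stay in the tube, and each changes $V$ by at most
$V_*/4$. By \eqref{taylor}, the bound $|\nabla V|^2\le CV_*$ and Doob's inequality,
\[
\sup_n\Big|\sum_{k<n\wedge\sigma}\epsilon_k^V\Big|\le V_*/8
\]
except with probability $CA/V_*$. Suppose that this inequality holds and $\sigma<\infty$. Let $j<\sigma$ be the
last index with $V(\theta_j)\le V_*/4$. Then $V(\theta_{j+1})\le V_*/2$, and \eqref{drift} applies at the times
$j+1,\dots,\sigma-1$. It follows that $V(\theta_\sigma)\le3V_*/4$, a contradiction.

From now on we work on $\{\sigma=\infty\}$. As $\sum\alpha_k=\infty$ and $\sum\epsilon^V_k$ converges,
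\eqref{drift} shows that $V(\theta_k)<C_1\lambda^2/\mu$ infinitely often. The height of a later excursion
above this level is at most one increment plus a block of a convergent series, so it tends to zero. This
proves (i).

\emph{Step 2: rotation.} Write $\omega=\omega_t\,dt+\omega_\nu^\top d\nu$ and define
\[
\Omega(t,\nu)=\int_0^t\omega_t(s,0)\,ds+\omega_\nu(t,0)^\top\nu,\qquad E=L+\lambda\Omega .
\]
On the tube, $|d\Omega-\omega|\le C\delta$ and $-C\le\omega_t\le-c_0+C\delta$. By \eqref{valley}, the term $R$
contributes only $O(\lambda\delta)$ to $\partial_tE$. For small $\delta$, we obtain
\[
\partial_tE\le C|h|^2-c_0\lambda/2,\qquad|\partial_hE|\ge c|h|-C\lambda .
\]
Use the second inequality when $|h|$ exceeds a large multiple of $\lambda$, and the first otherwise. This gives
$|\nabla E|\ge c_2\lambda$ throughout the tube, with $c_2$ independent of $\delta$ and $c_1$. On the other hand,
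$|F_N-\nabla E|\le(C\delta+c_1)\lambda\le c_2\lambda/2$ for small $\delta$ and $c_1$. Thus
$\langle\nabla E,F_N\rangle\ge c_2^2\lambda^2/2$, and \eqref{taylor} yields
\[
E(\theta_k)\le O(1)-\tfrac12c_2^2\lambda^2\sum_{i<k}\alpha_i\qquad\text{almost surely}.
\]
Since $E\ge-O(1)-C\lambda t_+$, we conclude that
\begin{equation}\label{speed}
\liminf_k\ t_k\Big/\sum_{i<k}\alpha_i\ \ge c\lambda .
\end{equation}
This proves (ii).

\emph{Step 3: nonstationarity.} The coordinate $t$ is a function of $\beta$ alone. Comparing \eqref{speed}
with \eqref{taylor} for $\Phi=t$, we see that the $\beta$-component of $F_N(\theta_k)$ has norm at least
$c_3\lambda$ infinitely often. Here $c_3$ does not depend on $c_1$. The penalty force has no
$\beta$-component, so some cluster point satisfies $|\nabla_\beta L(\theta^*)|\ge(c_3-c_1)\lambda$.

For fixed $\bW$, the $\beta$-component of $F_N$ equals $\nabla_\beta L_N$ for almost every $\beta$. The set
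$\partial_\beta L_N(\theta^*)$ is the convex hull of limits of such gradients, so it lies within $\eta_N$ of
$\nabla_\beta L(\theta^*)$. Taking $c_1\le c_3/4$ and using \eqref{stat} proves (iii).
\end{proof}

\begin{theorem}\label{thm:cycle}
Let $m\ge3$. There are an admissible model, a nonempty open set $\mathcal B\subset\cX^\circ$, a smooth simple
closed curve $\Gamma\subset\R^m$ and $\lambda_0>0$ with the following property. For all $N$, all
$\lambda\le\lambda_0$ and all $\theta_0\in\mathcal B$, with probability at least $1-C/(N\lambda^2)-CA$, the
iterates \eqref{alg} have a nonstationary cluster point and satisfy
\[
d_H\big(\mathbf{Cluster}(\beta_k),\Gamma\big)\le C\lambda,\qquad\osc\cH(\theta_k)\ge c\lambda .
\]
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:real} with $\cU_0=|v|^2\chi(4v/\rho)$. Lemma \ref{lem:valley} applies with $\gamma=0$,
$R=0$, $\mu=\epsilon_0$ and a fixed small $\delta$, none of which depends on $\lambda$. It gives the ball
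$\mathcal B$, the nonstationary cluster point, and the first inequality for $\Gamma=\iota(\T\times\{0\})$.

It also shows that $\osc L(\theta_k)\le C\lambda^2$ and $\osc J(\theta_k)\ge J_0-C\lambda$, where
$J_0=\max_tJ(t,0,0)-\min_tJ(t,0,0)>0$. Hence $\osc\cH(\theta_k)\ge J_0\lambda-C\lambda^2-\eta_N$. By Lemma
\ref{lem:sample}, $\eta_N\le J_0\lambda/2$ except with probability $C/(N\lambda^2)$.
\end{proof}

\begin{remark}
The failure does not depend on how the oracle treats nonsmooth points. On $\Theta$, the objective is smooth
with gradient $F_N$ unless a knot equals some $Z_i$ or a residual vanishes. For almost every sample, these
exceptions form a null set. For small steps, each update map is piecewise affine with invertible pieces,
and there are only countably many finite sequences of batches. From almost every initial point, the
iterates therefore never meet the null set. Our examples thus apply to an oracle with mean in
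$\partial^C\cH$, as in \cite{fllz}, however it is defined on that set.
\end{remark}

\subsection{Lower and Upper Bounds on the Oscillation}

The oscillation in Theorem \ref{thm:cycle} has the size of the penalty. To make it much larger, we let each
turn in $t$ advance $v$ by one small step along a prescribed set. Since $\cU$ has period one in $t$, the
parts of the valley that belong to different turns must be kept apart. We reserve two coordinates for this,
and write $v=(y,x)\in\R^2\times\R^n$ with $n=m-3\ge1$.

\begin{lemma}\label{lem:curve}
Let $K\subset\R^n$ be nonempty, compact and connected, and let $0<\delta<1$. There is a smooth curve
$\gamma=(\gamma^y,\gamma^x):\R\to\R^2\times\R^n$ of integer period $n_\delta$ such that
\begin{enumerate}[(i)]
\item $d_H(\gamma^x(\mathbb Z),K)\le\delta$, $|\gamma^y|\le C\delta$, and $|\gamma^{(s)}|\le C_s\delta$ for all
$s\ge1$;
\item $|\gamma(t+i)-\gamma(t+i')|\ge5\delta$ for all $t$ and all integers $i\not\equiv i'\pmod{n_\delta}$.
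\end{enumerate}
The constants do not depend on $\delta$.
\end{lemma}
\begin{proof}
Take a maximal $\delta$-separated subset of $K$, and join points at distance at most $2\delta$. This graph is
connected, and its degrees are bounded in terms of $n$. A walk around a spanning tree gives a periodic
sequence $(x_i)$ with $|x_{i+1}-x_i|\le2\delta$. In one period $n_\delta$, it visits each vertex at least once and
at most $C$ times.

Say that distinct residues $i,i'$ conflict if $|x_i-x_{i'}|\le9\delta$. Each residue conflicts with boundedly
many others. Greedy coloring gives integers $l_i\in[0,C]$ that differ on conflicting pairs.

During $[i,i+1]$, move $\gamma^x$ along the segment from $x_i$ to $x_{i+1}$. Move $\gamma^y$ along the two segments
\[
5\delta(l_i,l_i)\ \longrightarrow\ 5\delta(l_{i+1},l_i)\ \longrightarrow\ 5\delta(l_{i+1},l_{i+1}),
\]
one in each half of the interval. All motions use fixed smooth time profiles that are constant near their
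endpoints. This gives (i).

For (ii), we may take $t\in[0,1]$. If the $x$-components are within $5\delta$ of each other, then $i,i'$
conflict, and so do $i+1,i'+1$. The second $y$-coordinates then differ by at least $5\delta$ when $t\le1/2$, and
the first ones do when $t\ge1/2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $m\ge4$ and $r>m/2+3$. In each of the two cases below, there are an admissible model satisfying
\eqref{risk} with $\cU\in C^r$, a number $\lambda_0>0$, and balls $\mathcal B_\lambda\subset\Theta$ of radius
$\lambda$ with the following property. For all $N$, all $\lambda\le\lambda_0$ and all
$\theta_0\in\mathcal B_\lambda$, with probability at least
\[
1-C\lambda^{-2}(N^{-1}+A),
\]
the iterates \eqref{alg} stay in $\Theta$, have a nonstationary cluster point, and satisfy the stated bound.
\begin{enumerate}[(a)]
\item If $m\ge6$ and $r\ge m-5$, then
\[
\min\{\osc\cH(\theta_k),\ \osc L(\theta_k)\}\ge c\,\lambda^{1-(m-5)/r}.
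\]
In particular, for $m\ge17$ and $r=m-5$, both oscillations exceed a constant independent of $N$ and $\lambda$.
\item If $K\subset B^{m-3}_{\rho/8}$ is any given nonempty compact connected set, then
\[
d_H\big(\mathbf{Cluster}(\beta_k),\ \iota(\T\times\{0\}\times K)\big)\le C/\log(1/\lambda).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In case (a), take $f$ and $K$ from Fact \ref{whit}. After rescaling and a cutoff, we may assume that
$K\subset B^n_{\rho/8}$ and that $f$ is supported in $B^n_{\rho/4}$. Taylor's formula gives
\begin{equation}\label{flat}
|\nabla f(x)|\le C\dist(x,K)^{n-2}.
\end{equation}

\emph{Step 1: one valley for each scale.} Let $\delta_j=2^{-j}$ and $y_j=(1/j,0)$ for $j\ge j_0$, where $j_0$ is
large. The cutoffs $\chi_j(y)=\chi(10j^2(y-y_j))$ have disjoint supports. Let $\gamma_j$ be the curve of Lemma
\ref{lem:curve} at scale $\delta_j$, translated by $(y_j,0)$. With $\psi(\xi)=|\xi|^2\chi(\xi)$, define
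\[
\Psi_j(t,v)=\sum_{i=1}^{n_{\delta_j}}\psi\Big(\frac{v-\gamma_j(t+i)}{\delta_j}\Big).
\]
This function has period one in $t$. By Lemma \ref{lem:curve}(ii), its summands have disjoint supports. Hence
$\|\Psi_j\|_{C^r}\le C\delta_j^{-r}$, and $\Psi_j=\delta_j^{-2}|v-\gamma_j(t)|^2$ on the $j$-th tube
$\{|v-\gamma_j(t)|\le\delta_j\}$. For large $j_0$, the support of $\Psi_j$ lies in the interior of $\{\chi_j=1\}$.

\emph{Step 2: the height along the valleys.} In case (b), let $H=0$. In case (a), let $f_j$ be the
convolution of $f$ with a standard mollifier supported in $B^n_{\delta_j}$, and put
\[
H(y,x)=\begin{cases}
\chi(8y/\rho)\,f(x),&r=n-2,\\[2pt]
\sum_{j\ge j_0}\delta_j^{\,r-n+2}\chi_j(y)\,f_j(x),&r\ge n-1 .
\end{cases}
\]
In the second line, $\|f_j\|_{C^r}\le C\delta_j^{n-1-r}$, so the $j$-th term has $C^r$ norm at most
$Cj^{2r}\delta_j$. Thus $H\in C^r$ in every case. On the $j$-th tube we have $\dist(x,K)\le C\delta_j$, so
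\eqref{flat} implies
\begin{equation}\label{height}
|\nabla H|\le C\delta_j^{\,r}\qquad\text{on the $j$-th tube}.
\end{equation}
In case (a), $f$ is not constant on $K$ and $\|f_j-f\|_\infty\le C\delta_j$. For large $j$, it follows that
\begin{equation}\label{range}
\max_tH(\gamma_j(t))-\min_tH(\gamma_j(t))\ge c\,\delta_j^{\,r-n+2}.
\end{equation}

\emph{Step 3: the dynamics.} The function $\cU_0=H+\sum_{j\ge j_0}\delta_j^{r+1/2}\Psi_j$ is of class $C^r$ and is
supported in the interior of $\T\times B^{m-1}_\rho$. Take the model that Theorem \ref{thm:real}(iii) provides
for it. This model does not depend on $\lambda$.

Given a small $\lambda$, choose $j$ with $\delta_j^r\le\lambda<2^r\delta_j^r$. By \eqref{height}, condition
\eqref{valley} holds for
\[
\gamma=\gamma_j,\qquad\delta=\delta_j,\qquad\mu=\epsilon_0\delta_j^{\,r-3/2},\qquad R=\epsilon_0H,
\]
with $C_*$ independent of $j$. As $\lambda\to0$, we have $\lambda/(\mu\delta)=O(\delta^{1/2})$ and
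$\lambda^2/(\mu\delta^2)\to0$. Lemma \ref{lem:valley} therefore applies on a ball of radius $\lambda$, with the
asserted probability.

By part (ii) of that lemma, $t_k$ accumulates at every point modulo the period of $\gamma_j$. By part (i) and
\eqref{height},
\[
L(\theta_k)=\mathrm{const}+\epsilon_0H(\gamma_j(t_k))+O(\lambda)\qquad\text{for large }k .
\]
Moreover, $\cH-L$ varies over $\Theta$ by at most $\lambda M+\eta_N\le C\lambda$. In case (a),
$\delta_j^{\,r-n+2}\asymp\lambda^{1-(m-5)/r}\gg\lambda$, so \eqref{range} proves the claim. The choice $r=m-5$
satisfies $r>m/2+3$ exactly when $m\ge17$.

In case (b), for every $t$, the set $\gamma_j(t+\mathbb Z)$ is within Hausdorff distance $C/j$ of $\{0\}\times K$.
Since $\lambda/\mu\le\delta_j$ and $j\asymp\log(1/\lambda)$, the claim follows from the same two parts of the
lemma.
\end{proof}

We finally show that the exponent in (a) is nearly optimal. The argument is that of Tadi\'c and Doucet
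\cite[Theorem 2.1]{td}, with one added step that lowers the dimension from $4m$ to $m$. The models of Theorem
\ref{thm:main} satisfy its hypotheses when $r>m$.

\begin{theorem}\label{thm:upper}
Consider any admissible model and any compact $\Theta\subset\cX^\circ$. Suppose that $L$ is of class $C^r$ near
$\Theta$, with $r>m$, and that its Hessian in $(\beta,a_1,\dots,a_m)$ is positive definite on $\Theta$. Almost
surely on the event that $\theta_k\in\Theta$ for all large $k$,
\[
\max\{\osc\cH(\theta_k),\ \osc L(\theta_k)\}\le C(\lambda+\eta_N)^{1-(m-1)/(r-1)},
\qquad\text{where }\E\eta_N^2\le C/N .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:sample}, $|F_N-\nabla L|\le\eta:=C\lambda+\eta_N$ on $\Theta$. We may assume that $\eta$ is
small. Let $\mathcal V$ be the compact set $L(\{\theta\in\Theta:|\nabla L|\le\eta\})$. Whenever
$L(\theta_k)\notin\mathcal V$, the drift in \eqref{taylor} for $\Phi=L$ is nonpositive. The increments tend to
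zero and the error series converges. Hence no nondegenerate interval disjoint from $\mathcal V$ is crossed
upward infinitely often, and $\osc L(\theta_k)$ is at most the Lebesgue measure of $\mathcal V$.

Locally, $L$ is a function of $\xi=(\beta,p)$ and $q$ alone, and it is strongly convex in $\xi$. Near a critical
point, let $\xi^*(q)$ solve $\nabla_\xi L=0$ and put $F(q)=L(\xi^*(q),q)$. Both $\xi^*$ and
$\nabla F=\nabla_qL(\xi^*(q),q)$ are of class $C^{r-1}$, so $F\in C^r$. If $|\nabla L|\le\eta$, then
$|\xi-\xi^*(q)|\le C\eta$. Consequently $|\nabla F(q)|\le C\eta$ and $|L-F(q)|\le C\eta^2$.

For small $\eta$, finitely many such neighborhoods cover $\Theta\cap\{|\nabla L|\le\eta\}$. Since
$\eta^2\le\eta^{r/(r-1)}$, Fact \ref{yom} bounds the measure of $\mathcal V$ by $C\eta^{(r-m)/(r-1)}$. It remains
to use $\osc\cH(\theta_k)\le\osc L(\theta_k)+\lambda M+\eta_N$.
\end{proof}

\begin{remark}
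For $m\ge17$ and $N^{-1/2}\ll\lambda_N\ll1$, a population risk with $m+1$ derivatives forces the oscillation to
vanish in the setting of Theorem \ref{thm:upper}, while one with $m-5$ derivatives does not. No fixed order of
smoothness therefore suffices for networks of all widths. The weak Sard property of each semialgebraic
empirical objective, on which the analysis of \cite{fllz} rests, gives no control that is uniform in $N$. The
examples also embed in wider architectures at the same sparsity level, because units whose weights are all
zero receive zero gradient.
\end{remark}

\begin{remark}
The results concern the iterates of \eqref{alg}, not the global minimizer of \eqref{obj}. They do not conflict
with \cite{ddkl}, or with \cite[Theorem 6]{fllz} for locally Lipschitz definable penalties. We do not know
whether the balls in Theorem \ref{thm:main} can be chosen independently of $\lambda$, as in Theorem
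\ref{thm:cycle}. The exact exponent and the range $\lambda_N=O(N^{-1/2})$ also remain open.
\end{remark}

\end{document}
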